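# Projected Nesterov's Proximal-Gradient Algorithm for Likelihoods with Unbounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Dogandžić bound the objective gap of their projected Nesterov's proximal-gradient (PNPG) method in terms of its step sizes. Their theorem requires the constraint set to lie in the domain of the negative log-likelihood (NLL), and the resulting $O(k^{-2})$ rate is governed by the smallest step size. We remove the domain condition and replace the smallest step size by the curvature of the NLL *at the solution*. The result covers self-concordant NLLs, including the Poisson model without background, and NLLs whose Hessian grows quadratically with the gradient. It allows any convex regularizer and inexact proximal steps. For a standard self-concordant NLL, accuracy $\zeta$ costs
$$O\big(R\sqrt{L_\star/\zeta}\big)+\tilde O\big(R\sqrt{L_\star\Delta_0}+\Delta_0\big)$$
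gradient and proximal evaluations. Here $L_\star$ is the Hessian norm at the solution, and $R$ and $\Delta_0$ are the initial distance and gap. The smallest step size, by contrast, can be exponentially small in $\Delta_0$. A lower bound shows that both square-root terms are necessary for deterministic first-order methods on the class we study.

## I. Introduction

A signal that is sparse and obeys a convex constraint is commonly estimated by minimizing
$$f(x)=\mathcal L(x)+r(x),\qquad x\in\mathbb R^p,\tag{1}$$
where $\mathcal L$ is the NLL and $r$ is, for example, an $\ell_1$ or total-variation penalty plus the indicator of a closed convex set $C$. We assume throughout that:

- $\mathcal L$ is closed, convex, and differentiable on its domain $\Omega$, which is open;
- $r$ is closed and convex, with $\operatorname{dom}r\subseteq C$;
- $f$ has a minimizer $x^\star$, and the initial point $x_0\in\operatorname{dom}f$ is not a minimizer.

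Write $\Delta_k=f(x_k)-f(x^\star)$. For the PNPG method with step sizes $\beta_i$, momentum parameters $\theta_i$ and $\gamma$, and proximal precisions $\varepsilon_i$, Gu and Dogandžić [1, Th. 1] prove that if $C\subseteq\operatorname{dom}\mathcal L$, then
$$\Delta_k\le\frac{\|x_0-x^\star\|^2+\sum_{i\le k}\theta_i^2\varepsilon_i^2}{2\beta_k\theta_k^2}\le\gamma^2\,\frac{\|x_0-x^\star\|^2+\sum_{i\le k}\theta_i^2\varepsilon_i^2}{2(k+1)^2\inf_i\beta_i}.\tag{2}$$
The domain condition excludes Poisson measurements without background when $C=\mathbb R^p_+$. Moreover, (2) does not say how large the step sizes are when $\nabla\mathcal L$ is not Lipschitz. A Lipschitz constant on the initial sublevel set is a poor substitute, because it can be exponential in $\Delta_0$ (Section V).

Several lines of work address unbounded curvature. Methods for self-concordant losses include proximal schemes without momentum [2] and $O(k^{-1})$ Frank–Wolfe schemes [3]. Accelerated Bregman methods apply to the Poisson model, but their $O(k^{-2})$ rate is certified only after the run [4], and relative smoothness alone does not permit acceleration [5]. Li *et al.* [6] accelerate when the Hessian grows subquadratically with the gradient. Closest to our result, Tyurin [7] obtains an accelerated leading term that involves only the curvature bound at zero gradient, for unconstrained smooth problems.

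In this paper, we prove an a priori lower bound on the denominator $\beta_k\theta_k^2$ in (2), without the domain condition. The idea is that the square root of the curvature at $y$ is at most affine in the Bregman divergence $D(x^\star,y)$. This divergence is discarded in the proof of (2), and we show that its sum with weights $\sqrt{\beta_i}$ is finite. Short steps may therefore be extremely short, but there cannot be many of them.

We use Euclidean and spectral norms, and $P_C$ is the projection onto $C$. For $y\in\Omega$, define
$$D(x,y)=\mathcal L(x)-\mathcal L(y)-\langle\nabla\mathcal L(y),x-y\rangle,\qquad H(y)=\limsup_{x\to y}\frac{\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|}{\|x-y\|}.$$
Thus $D(x,y)=+\infty$ for $x\notin\Omega$, and $H=\|\nabla^2\mathcal L\|$ when $\mathcal L$ is twice differentiable. We write $s\in\partial_\nu r(x)$ if $r(x)$ is finite and $r(v)\ge r(x)+\langle s,v-x\rangle-\nu$ for all $v$. As in [1], [8], the notation $x\approx_\varepsilon\operatorname{prox}_{\beta r}(a)$ means $(a-x)/\beta\in\partial_{\varepsilon^2/(2\beta)}r(x)$.

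Section II describes the models, Section III the algorithm, and Section IV the results. Section V gives an example, and Section VI concludes. Proofs are in the appendices.

## II. Measurement Models and Their Curvature

**Assumption 1.** There are $\sigma>0$ and $\Lambda:\Omega\to(0,\infty)$ such that, for all $x,y\in\Omega$,
$$H(x)\le\Lambda(x)^2,\qquad|\Lambda(y)-\Lambda(x)|\le\Lambda(x)\Big[\sigma\sqrt{D(x,y)}+\sigma^2D(x,y)\Big].\tag{3}$$

We set $\lambda=\Lambda(x^\star)$. The algorithm uses neither $\sigma$ nor $\Lambda$.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

1. *$\nabla\mathcal L$ is $L$-Lipschitz on $\mathbb R^p$. Take $\Lambda\equiv\sqrt L$ and any $\sigma>0$.*
2. *$\mathcal L$ is not affine and $\mathcal L/m$ is standard self-concordant for some $m>0$. Take $\Lambda=\|\nabla^2\mathcal L\|^{1/2}$ and $\sigma=3/\sqrt m$.*
3. *$H\le(\lambda_0+\kappa\|\nabla\mathcal L\|)^2$ with $\lambda_0,\kappa>0$. Take $\Lambda=\lambda_0+\kappa\|\nabla\mathcal L\|$ and $\sigma=3\kappa$.*
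4. *$\mathcal L$ is a sum of two functions that satisfy the assumption. Take $\Lambda=\Lambda_1+\Lambda_2$ and $\sigma=\max(\sigma_1,\sigma_2)$.*

*Proof:* See Appendix A. ∎

Standard self-concordance means that the function is $C^3$ and that its restriction $\psi$ to any line satisfies $|\psi'''|\le2(\psi'')^{3/2}$.

### A. Poisson Generalized Linear Model

For integer counts $m_j\ge0$, not all zero, with means $\mu_j(x)$, the NLL is, up to a constant,
$$\mathcal L(x)=\sum_j\mu_j(x)-\sum_{j:\,m_j>0}m_j\ln\mu_j(x).$$
Let $\phi_j^T$ be the rows of the sensing matrix $\Phi\ne0$.

*1) Identity link:* Here $\mu_j(x)=\phi_j^Tx+b_j$, where the background $b_j$ may vanish, and $\Omega=\{x:\mu_j(x)>0\text{ whenever }m_j>0\}$. The NLL is standard self-concordant. Unless it is affine, Assumption 1 holds with $\sigma=3$ and
$$\lambda^2=L_\star:=\Big\|\sum_{j:\,m_j>0}\frac{m_j\,\phi_j\phi_j^T}{\mu_j(x^\star)^2}\Big\|,\tag{4}$$
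the norm of the observed Fisher information at the estimate.

*2) Log link:* Here $\mu_j(x)=I_0e^{-\phi_j^Tx}$. The inequality $\ln t\le2(\sqrt t-1)$ gives
$$D(x,y)\ge\sum_j\big(\sqrt{\mu_j(x)}-\sqrt{\mu_j(y)}\big)^2.$$
Hence $\|\nabla^2\mathcal L\|^{1/2}=\|\operatorname{diag}(\sqrt\mu)\Phi\|$ changes between $x$ and $y$ by at most $\max_j\|\phi_j\|\sqrt{D(x,y)}$. Assumption 1 holds with $\Lambda=\|\nabla^2\mathcal L\|^{1/2}+\max_j\|\phi_j\|$ and $\sigma=1$.

### B. Linear Model with Gaussian Noise

The least-squares NLL falls under case 1, with $\lambda=\|\Phi\|$.

## III. Reconstruction Algorithm

Fix an initial step size $\bar\beta>0$, an integer $n\ge0$, and constants
$$\gamma\ge2,\qquad0\le b\le\tfrac14,\qquad(1-1/\gamma)^2<\xi<1,\qquad0\le\eta<1.$$
In particular, $\xi>1/4$. Fix also summable nonnegative sequences $(e_i)$ and $(\tilde e_i)$, which are zero for exact proximal steps. Put $x_{-1}=x_0$ and $\theta_0=1$.

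A *trial* with step size $\beta$ in iteration $i$ is the PNPG step of [1]:
$$\begin{aligned}
\theta&=\begin{cases}1,&i=1,\\ 1/\gamma+\sqrt{b+\beta_{i-1}\theta_{i-1}^2/\beta},&i>1,\end{cases}\\
\hat x&=x_{i-1}+\frac{\theta_{i-1}-1}{\theta}(x_{i-1}-x_{i-2}),\qquad y=P_C(\hat x),\\
x&\approx_\varepsilon\operatorname{prox}_{\beta r}\big(y-\beta\nabla\mathcal L(y)\big),\qquad\varepsilon^2=\min\{e_i/\theta^2,\ \beta\tilde e_i\}.
\end{aligned}\tag{5}$$
If $y\notin\Omega$, the trial is rejected before $x$ is computed. Otherwise it is accepted exactly when
$$D(x,y)\le\frac{1-\eta}{2\beta}\|x-y\|^2.\tag{6}$$
The quantities of the accepted trial carry the subscript $i$.

For $\eta=0$, (6) is the majorization condition of [1]. A positive $\eta$ adds a margin. The tolerance $e_i/\theta^2$ expresses the error condition of [1]. The second tolerance keeps $\sum\varepsilon_i^2/\beta_i$ under control when steps are very short.

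Define $s_i=(y_i-x_i)/\beta_i-\nabla\mathcal L(y_i)$ and
$$J_i(v)=D(v,y_i)+\Big[r(v)-r(x_i)-\langle s_i,v-x_i\rangle+\frac{\varepsilon_i^2}{2\beta_i}\Big].\tag{7}$$
Both summands are convex and nonnegative. The following is [1, Lemma 1], itself an extension of [9, Lemma 2.3], with its remainder terms retained.

**Lemma 1.** *For every $v\in\operatorname{dom}f$,*
$$2\beta_i\big[f(x_i)-f(v)+J_i(v)\big]+\eta\|x_i-y_i\|^2+\|\hat x_i-y_i\|^2\le\|\hat x_i-v\|^2-\|x_i-v\|^2+\varepsilon_i^2.\tag{8}$$

*Proof:* See Appendix B. ∎

### A. Adaptive Step Size

Iteration 1 first tries $\bar\beta$. Iteration $i>1$ first tries $\beta_{i-1}/\xi$ if it is preceded by $n$ consecutive iterations with neither a rejection nor an increase attempt. Otherwise it first tries $\beta_{i-1}$. After each rejection, the trial step size is multiplied by $\xi$.

This is the schedule of [1] with a fixed waiting time $n$. As in [1, Th. 1], the momentum is never restarted. Leaving the domain simply counts as a rejection.

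If iterations $i+1,\dots,j$ contain no rejection, then $\beta_i\le\dots\le\beta_j$, with an increase at least once in every $n+1$ iterations. In that case
$$\sum_{l=i}^j\sqrt{\beta_l}\le\Gamma\sqrt{\beta_j},\qquad\Gamma=\frac{n+1}{1-\sqrt\xi}.\tag{9}$$

## IV. Convergence Analysis

Define
$$R^2=\|x_0-x^\star\|^2+\sum_ie_i,\qquad\bar\Delta=\Delta_0+\sum_i\tilde e_i,\qquad\ell=\ln\Big(3+\frac{R^2}{\beta_1\bar\Delta}\Big),$$
$$B=1+\sigma^2\bar\Delta+\sigma^2\lambda R\sqrt{\bar\Delta\,\ell}+|\ln(\lambda^2\bar\beta)|,\qquad
k_0=\begin{cases}B\ln(3+\sigma^2\bar\Delta),&\eta>0,\\ B\,(1+\sigma\sqrt{\bar\Delta}),&\eta=0.\end{cases}$$

**Theorem 1 (Convergence of the Objective Function).** *Under Assumption 1, every iteration ends after finitely many trials. There is a constant $c$, depending only on $(\gamma,\xi,\eta,n)$, such that for all $k\ge1$,*
$$\Delta_k\le\frac{R^2}{2\beta_k\theta_k^2}\qquad\text{and}\qquad\theta_k\sqrt{\beta_k}\ge\frac{k/c-k_0}{\lambda}.\tag{10}$$
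*Consequently,*
$$\Delta_k\le\frac{2c^2\lambda^2R^2}{k^2}\qquad\text{for all }k\ge2ck_0.\tag{11}$$
*The first $k$ iterations use at most $2k+cB$ trials, and*
$$\beta_1\ge\min\Big\{\bar\beta,\ \frac1{c\,\Lambda(x_0)^2(1+\sigma^2\bar\Delta)}\Big\}.\tag{12}$$

*Proof:* The full argument is in Appendix B. Its first step is the estimate
$$\sum_{i\ge1}\sqrt{\beta_i}\,D(x^\star,y_i)=O\big(R\sqrt{\bar\Delta\,\ell}\big).$$
With (3), this bounds the number of iterations in which $\sqrt{\beta_i}\Lambda(y_i)$ is not small. The remaining iterations have small momentum, dissipate a fixed amount of energy, or belong to runs of limited length. Counting each kind gives (10). ∎

By (12), the curvature at $x_0$ enters only through the logarithm $\ell$. Lemma 2(e) below bounds $\ln(\Lambda(x_0)/\lambda)$ by $1+9\sigma^2\Delta_0$. Thus $k_0$ grows polynomially in $\bar\Delta$, however close $x_0$ is to the boundary of $\Omega$. For a Lipschitz gradient, letting $\sigma\downarrow0$ recovers the usual $O(LR^2/k^2)$ rate after logarithmically many iterations.

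**Corollary 1.** *Let $\mathcal L$ be standard self-concordant and not affine, let $L_\star=\|\nabla^2\mathcal L(x^\star)\|$, and let $\eta>0$. Then PNPG reaches and maintains $\Delta_k\le\zeta$ after*
$$O\Big(R\sqrt{L_\star/\zeta}+\Big[1+\bar\Delta+R\sqrt{L_\star\bar\Delta\,\ell}+|\ln(L_\star\bar\beta)|\Big]\ln(3+\bar\Delta)\Big)$$
*trials. In particular, this holds for the Poisson identity-link model without background, with $L_\star$ given by (4).*

*Proof:* Apply Theorem 1 with $\sigma=3$ and $\lambda^2=L_\star$. ∎

The iterate result [1, Th. 2] needs $\gamma>2$, the domain condition, and assumed bounds on the step sizes. Under Assumption 1, none of these is needed. Once Theorem 1 is available, this follows from the argument of Jang and Ryu [10] and Boţ, Fadili, and Nguyen [11], which Salzo [12] extended to inexact steps.

**Theorem 2 (Convergence of Iterates).** *Under Assumption 1, $x_k$ converges to a minimizer of $f$.*

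*Proof:* See Appendix C. ∎

### A. Optimality of the Bound

The cost $\lambda R/\sqrt\zeta$ is already necessary for convex quadratics in high dimension [13, Th. 2.1.7], and these satisfy Assumption 1 for every $\sigma$. The term $\sigma^2\lambda R\sqrt{\Delta_0}$ in $k_0$ is necessary as well.

**Theorem 3 (Lower Bound).** *Let $N\ge3$ be an integer and $1\le G\le N/\ln N$. Consider any deterministic method that starts at $x_0=0\in\mathbb R^{2N}$ and queries values and gradients. There is a convex $\mathcal L:\mathbb R^{2N}\to\mathbb R$ such that, with $r=0$, Assumption 1 holds with*
$$\sigma=3,\qquad\lambda\le25N/\sqrt G,\qquad\|x_0-x^\star\|=1,\qquad\Delta_0\le2G,$$
*and each of the first $N$ query points has objective gap at least $G$.*

*Proof:* See Appendix D. ∎

On these instances $\sigma^2\lambda\|x_0-x^\star\|\sqrt{\Delta_0}\le320N$, and $\Lambda(x_0)$ is polynomial in $N$. With exact steps, $\eta>0$, and $\bar\beta=1$, Theorem 1 gives a gap below $G$ after $O(N\ln^{3/2}N)$ trials. Rescaling $x$ and $f$ gives other values of $R$ and $\sigma$.

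### B. Relationship with Other Accelerated Methods

The accelerated analysis in [6] stops short of quadratic Hessian growth, which is the growth of $-\ln t$. Tyurin [7] allows such growth and obtains the same leading term as Theorem 1 in case 3 of Proposition 1 with $r=0$. His methods take the curvature bound as an input and do not treat a regularizer, a constraint, or proximal errors. We know of no earlier matching upper and lower bounds for the initial phase.

Kuruzov *et al.* [14] obtain optimal composite rates that adapt to curvature across objective levels. They assume exact operations and a loss that is finite and differentiable on all of $\mathbb R^p$, which excludes the Poisson identity-link model.

## V. Example

Take a single Poisson count equal to one, so that $\mathcal L(x)=x-\ln x$. Let $r$ be the indicator of $C=\mathbb R_+$. Use exact steps, $\eta>0$, $\bar\beta=1$, and $x_0=e^{-G}$ with $G\ge2$. Then $x^\star=1$, $L_\star=1$, $1/2\le R\le1$, and $G-1\le\Delta_0\le G$. The Lipschitz constant of $\mathcal L'$ on the initial sublevel set is $e^{2G}$.

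In iteration 1, put $t=\beta(1-x_0)/x_0^2$. Condition (6) implies $t-\ln(1+t)\le t/2$. Hence $t<3$ and $\beta_1\le4e^{-2G}$.

Even if its domain condition is waived, the last bound in (2) therefore needs at least a constant multiple of $e^G/\sqrt\zeta$ iterations to certify accuracy $\zeta\le1$. Corollary 1 gives $O(G\ln G+1/\sqrt\zeta)$.

## VI. Conclusion

PNPG with an adaptive step size attains the accelerated rate determined by the curvature at the solution, even when the NLL is singular on the boundary of the constraint set. Its initial phase has polynomial length. With a margin in the majorization test, that length is optimal up to logarithms in the range of Theorem 3.

We have not optimized constants or analyzed function restart. The lower bound concerns the whole class in Assumption 1, and we do not claim it for the Poisson or self-concordant subclasses.

## Appendix A: Curvature Estimates

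We use the identity
$$D(x+u,y)=D(x+u,x)+D(x,y)+\langle\nabla\mathcal L(x)-\nabla\mathcal L(y),u\rangle.\tag{A1}$$
We also use the fact that a map whose pointwise Lipschitz constant is at most $M$ on a convex set is $M$-Lipschitz there.

*Proof of Proposition 1:* Cases 1 and 4 follow directly from (3).

*Case 2.* By scaling, assume $m=1$. Write $\|u\|_y^2=u^T\nabla^2\mathcal L(y)u$, $t=\|x-y\|_y$, and $D=D(x,y)$. We use these facts from [13, Sec. 4.1]:

- $D\ge t-\ln(1+t)$.
- If $y\in\Omega$ and $t<1$, then $x\in\Omega$, $D\le-t-\ln(1-t)$, and $(1-t)\|u\|_y\le\|u\|_x\le\|u\|_y/(1-t)$ for all $u$.

The second fact shows that $\Lambda$ vanishes nowhere, since $\mathcal L$ is not affine. The first gives $D\ge t^2/(2+2t)$, so $t\le\sqrt{2D}+2D$. If $t\le1/2$, then
$$|\Lambda(y)/\Lambda(x)-1|\le2t\le3\sqrt D+9D.$$

If $t>1/2$, then $D>0.09$ and $3\sqrt D+9D>1$, so only an upper bound on $\Lambda(y)/\Lambda(x)$ is needed. Let $u$ be a top eigenvector of $\nabla^2\mathcal L(y)$ of length $1/(2\Lambda(x))$. Then $\|u\|_x\le1/2$, so $D(x\pm u,x)\le1/5$. By (A1),
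$$D(x+u,y)+D(x-u,y)\le\tfrac25+2D.$$
Since $s\le2[s-\ln(1+s)]+2/5$ for $s\ge0$,
$$\frac{\Lambda(y)}{\Lambda(x)}=2\|u\|_y\le\|x+u-y\|_y+\|x-u-y\|_y\le\tfrac85+4D\le1+3\sqrt D+9D.$$

*Case 3.* The pointwise Lipschitz constant of $\Lambda$ is at most $\kappa\Lambda^2$, so $1/\Lambda$ is $\kappa$-Lipschitz on $\Omega$. Thus $\Lambda\le2\Lambda(x)$ at all points of $\Omega$ within distance $1/(2\kappa\Lambda(x))$ of $x$. The gradient is bounded there. Because $\mathcal L$ is closed and $\Omega$ is open, this entire ball lies in $\Omega$.

For $0<t\le1/(2\kappa\Lambda(x))$, nonnegativity of (A1) over $\|u\|=t$ gives
$$\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|\le2\Lambda(x)^2t+D/t.$$
Take $t=\min\{\sqrt{D/2},\,1/(2\kappa)\}/\Lambda(x)$, or let $t\downarrow0$ if $D=0$. The right side is at most $\Lambda(x)(2\sqrt{2D}+2\kappa D)$. Multiplying by $\kappa$ proves (3). ∎

**Lemma 2.** *Under Assumption 1, the following hold for $x,y\in\Omega$.*

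- *(a) $\Lambda(y)\le2\Lambda(x)\,[1+\sigma^2D(x,y)]$.*
- *(b) If $\sigma^2D(x,y)\le1/9$, then $\Lambda(x)\le2\Lambda(y)$.*
- *(c) The closed ball $\mathcal B(y)$ with center $y$ and radius $1/(5\sigma\Lambda(y))$ lies in $\Omega$. On it, $\Lambda\le2\Lambda(y)$ and $\nabla\mathcal L$ is $4\Lambda(y)^2$-Lipschitz.*
- *(d) If $\sigma^2D(x,y)\le1/9$, then $\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|\le\Lambda(x)/\sigma$.*
- *(e) If $x\in\operatorname{dom}f$, then $\Lambda(x)\le2^{1+9\sigma^2[f(x)-f(x^\star)]}\lambda$.*

*Proof:* Parts (a) and (b) follow from (3).

For (c), fix a unit vector $u$. The set of $t\ge0$ with $\sigma^2D(y+tu,y)\le1/9$ is a closed interval. On it, (b) gives $\Lambda(y+tu)\le2\Lambda(y)$, and therefore $D(y+tu,y)\le2\Lambda(y)^2t^2$. At a finite right endpoint, continuity on the open set $\Omega$ forces $\sigma^2D=1/9$. That endpoint is thus at least $1/(\sqrt{18}\,\sigma\Lambda(y))$.

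For (d), use (A1) with $\|u\|=1/(5\sigma\Lambda(x))$. By (c), $D(x+u,x)\le2/(25\sigma^2)$, and $2/25+1/9<1/5$.

For (e), the optimality condition $-\nabla\mathcal L(x^\star)\in\partial r(x^\star)$ gives $D(x,x^\star)\le f(x)-f(x^\star)$. The function $D(\cdot,x^\star)$ is nondecreasing along the segment from $x^\star$ to $x$. Divide the segment into at most $1+9\sigma^2D(x,x^\star)$ pieces, on each of which it increases by at most $1/(9\sigma^2)$. Consecutive division points $v,v'$ satisfy $D(v',v)\le D(v',x^\star)-D(v,x^\star)$. Now apply (b) to each piece. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* By (7),
$$f(x_i)-f(v)+J_i(v)=D(x_i,y_i)-\frac{\langle y_i-x_i,v-x_i\rangle}{\beta_i}+\frac{\varepsilon_i^2}{2\beta_i}.$$
Insert (6) and
$$2\langle y_i-x_i,v-x_i\rangle=\|y_i-x_i\|^2+\|v-x_i\|^2-\|v-y_i\|^2.$$
Since $v\in C$, we also have $\|v-y_i\|^2\le\|v-\hat x_i\|^2-\|\hat x_i-y_i\|^2$. This gives (8). ∎

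Below, $\lesssim$ hides constants that depend only on $(\gamma,\xi,\eta,n)$. Put $T_0=0$ and
$$T_i=\theta_i\sqrt{\beta_i},\qquad d_i=x_i-x_{i-1},\qquad w_i=(\theta_i-1)d_i,\qquad z_i=x_i+w_i.$$
Then $w_0=0$ and $\hat x_i=x_{i-1}+w_{i-1}/\theta_i$.

For $i\ge2$, every trial has $\beta\le\beta_{i-1}/\xi$. By induction,
$$\theta\ge1/\gamma+\sqrt\xi\,\theta_{i-1}\ge\max\{1,\theta_{i-1}/2\}.$$
From (5), $\gamma\ge2$, and $b\le1/4$, we get for all $i\ge1$
$$T_i^2-\beta_i\theta_i\le T_{i-1}^2,\qquad\sqrt{\beta_i}/\gamma\le T_i-T_{i-1}\le\sqrt{\beta_i}.\tag{B1}$$
Consequently,
$$\sum_{i\le k}\sqrt{\beta_i}\le\gamma T_k,\qquad\sum_{i\le k}\frac1{\theta_i}\le\gamma\Big(1+\ln\frac{T_k}{T_1}\Big).\tag{B2}$$
If iteration $i$ contains a rejection, we mark its last rejected trial by primes. By (5),
$$\beta'=\beta_i/\xi\le4\beta_i,\qquad1\le\theta_i/\theta'\le\xi^{-1/2}<2,\qquad\varepsilon'\le2\varepsilon_i.\tag{B3}$$

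### B-I. A Sufficient Condition for Acceptance

**Lemma 3.** *Let $v\in\operatorname{dom}f$ and $s\in\partial_\nu r(v)$. A trial is accepted if $4\beta\Lambda(v)^2\le1-\eta$ and*
$$\rho:=\|\hat x-v\|+\beta\|\nabla\mathcal L(v)+s\|+\sqrt{\beta\nu}+\varepsilon\le\frac1{10\sigma\Lambda(v)}.$$

*Proof:* Since $\|y-v\|\le\|\hat x-v\|$, we have $y\in\mathcal B(v)\subseteq\Omega$. Adding the subgradient inequalities at $x$ and $v$ gives
$$\|x-v\|^2\le\big\langle y-v-\beta(\nabla\mathcal L(y)+s),\,x-v\big\rangle+\beta\nu+\varepsilon^2/2.$$
By Lemma 2(c), $\beta\|\nabla\mathcal L(y)-\nabla\mathcal L(v)\|\le\|y-v\|$. Hence $\|x-v\|\le2\rho$, so $x\in\mathcal B(v)$. Therefore $D(x,y)\le2\Lambda(v)^2\|x-y\|^2$, which implies (6). ∎

Take $v=x_{i-1}$, $\nu=1$, and any $s$ in the nonempty set $\partial_1r(v)$. Then $\rho\to0$ as $\beta\to0$. By induction, every search terminates and every $x_i$ lies in $\operatorname{dom}f$.

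### B-II. Energy Estimates

We use the two standard energies of accelerated methods [1], [9], [15]:
$$E_i=2T_i^2\Delta_i+\|z_i-x^\star\|^2,\qquad W_i=\Delta_i+\frac{\|w_i\|^2}{2T_i^2},\qquad W_0=\Delta_0.$$

Add (8) at $v=x_{i-1}$ and at $v=x^\star$ with weights $\theta_i^2-\theta_i$ and $\theta_i$. The right side of (8) is affine in $v$, so the right sides add up to
$$\|z_{i-1}-x^\star\|^2-\|z_i-x^\star\|^2+\theta_i^2\varepsilon_i^2.$$
Using (B1) on the left side, we obtain
$$E_i+2\beta_i\theta_iD(x^\star,y_i)\le E_{i-1}+\theta_i^2\varepsilon_i^2.\tag{B4}$$
Thus $E_i\le R^2$, which is the first inequality of (10). It also gives $\|z_i-x^\star\|\le R$. Since
$$x_i=(1-1/\theta_i)x_{i-1}+z_i/\theta_i,\tag{B5}$$
we get $\|x_i-x^\star\|\le R$ and $\|w_i\|\le\theta_i\|d_i\|\le2R$.

Next, define the dissipation
$$q_i=J_i(x_{i-1})+\frac{\eta\|x_i-y_i\|^2+\|\hat x_i-y_i\|^2+\varepsilon_i^2}{2\beta_i}.$$
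Inequality (8) at $v=x_{i-1}$ gives
$$\Delta_i+q_i+\frac{\|d_i\|^2}{2\beta_i}\le W_{i-1}+\tilde e_i.$$
Moreover, $\|d_i\|^2/\beta_i\ge\|w_i\|^2/T_i^2+\|d_i\|^2/(\beta_i\theta_i)$. Summing over $i$ yields
$$W_i\le\bar\Delta,\qquad\|d_i\|^2\le2\beta_i\bar\Delta,\qquad\sum_iq_i\le\bar\Delta,\qquad\sum_i\frac{\|d_i\|^2}{\beta_i\theta_i}\le2\bar\Delta.\tag{B6}$$
Let $V_i=\min\{\sqrt{\bar\Delta},\,R/T_i\}$, a nonincreasing sequence. The bounds above imply
$$\max\big\{\|\hat x_i-x_{i-1}\|,\ \|y_i-x_{i-1}\|,\ \|d_i\|,\ \varepsilon_i\big\}\le2\sqrt{\beta_i}\,V_i.\tag{B7}$$

**Lemma 4.** $\sum_{i\ge1}\sqrt{\beta_i}\,D(x^\star,y_i)\lesssim R\sqrt{\bar\Delta\,\ell}$.

*Proof:* Write $E_i=\|x_i-x^\star\|^2+U_i$. Then $U_0=0$ and $U_i\ge-2R\|w_i\|$. Divide (B4) by $T_i$ and sum:
$$2\sum_{i\le k}\sqrt{\beta_i}\,D(x^\star,y_i)\le2R\sum_{i\le k}\frac{\|d_i\|}{T_i}+\sum_{i\le k}\frac{U_{i-1}-U_i}{T_i}+\sum_{i\le k}\frac{\theta_i^2\varepsilon_i^2}{T_i}.$$
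The last sum is at most $\sum_i\sqrt{e_i\tilde e_i}\le R\sqrt{\bar\Delta}$.

By (B1), $1/T_i-1/T_{i+1}\le1/(\theta_{i+1}T_i)\le2/(\theta_iT_i)$. Summation by parts turns the middle sum into
$$-\frac{U_k}{T_k}-\sum_{i<k}U_i\Big(\frac1{T_i}-\frac1{T_{i+1}}\Big)\le2R\sqrt{2\bar\Delta}+4R\sum_{i<k}\frac{\|d_i\|}{T_i}.$$

It remains to bound $\sum_i\|d_i\|/T_i$. Split this sum at $T_*=R/\sqrt{\bar\Delta}$. By Cauchy–Schwarz, (B2), and (B6),
$$\sum_{T_i\le T_*}\frac{\|d_i\|}{T_i}\le\Big(\sum_i\frac{\|d_i\|^2}{\beta_i\theta_i}\Big)^{1/2}\Big(\sum_{T_i\le T_*}\frac1{\theta_i}\Big)^{1/2}\lesssim\sqrt{\bar\Delta\,\ell}.$$
By $\theta_i\|d_i\|\le2R$ and (B1),
$$\sum_{T_i>T_*}\frac{\|d_i\|}{T_i}\le2\gamma R\sum_{T_i>T_*}\frac{T_i-T_{i-1}}{T_i^2}\le\frac{4\gamma R}{T_*}=4\gamma\sqrt{\bar\Delta}.\qquad∎$$

### B-III. Short Steps

Let $g_j=\sqrt{\beta_j}\,\Lambda(y_j)$, which measures the step size against the local curvature. Fix a constant $\bar\theta\ge2\Gamma$ with
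$$\frac{\bar\theta-1}{\bar\theta+1}\ge\xi^{-1/2}-1.$$
Such a constant exists because $\xi>1/4$.

**Lemma 5.** *There is $c_1>0$, depending only on $(\gamma,\xi,\eta,n)$, such that $g_j(1+\sigma V_j)\ge c_1$ whenever $\theta_j\ge\bar\theta$. The same bound holds for $j=1$ if iteration 1 contains a rejection.*

*Proof:* If iterations $2,\dots,j$ contain no rejection, then (9) and (B1) give $\theta_j\le\Gamma<\bar\theta$. So in either case there is a last iteration $i\le j$ that contains a rejection. When $\theta_j\ge\bar\theta$, we have $T_i\ge T_j-\Gamma\sqrt{\beta_j}\ge T_j/2$. In the other case $i=j$. Thus $V_l\le2V_j$ for $i\le l\le j$.

Put $h=\sqrt{\beta_j}V_j$. By (9), (B3), and (B7),
$$\|x_i-y_j\|+\|y_i-y_j\|+\|\hat x'-x_i\|+\varepsilon_i+\varepsilon'\lesssim h.$$
Suppose that $g_j(1+\sigma V_j)<c_1$. Then $\sigma\Lambda(y_j)h<c_1$. For small $c_1$, both $x_i$ and $y_i$ lie in $\mathcal B(y_j)$. Hence $\Lambda(x_i)\le2\Lambda(y_j)$, and since $\beta'\le4\beta_i\le4\beta_j$,
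$$\beta'\|\nabla\mathcal L(x_i)+s_i\|\le\beta'\big(4\Lambda(y_j)^2+1/\beta_i\big)\|x_i-y_i\|\lesssim h.$$
Apply Lemma 3 to the rejected trial, with $v=x_i$, $s=s_i$, and $\nu=\varepsilon_i^2/(2\beta_i)$. We have $\rho\lesssim h$, so $\sigma\Lambda(v)\rho\lesssim c_1$, and $\beta'\Lambda(v)^2\le16c_1^2$. For small enough $c_1$ the trial would have been accepted, a contradiction. ∎

Now suppose $\eta>0$. For a constant $c_0\in(0,c_1/2)$, call iteration $j$ *calm* if
$$\theta_j\ge\bar\theta,\qquad g_j\le c_0,\qquad\sigma^2q_j\le c_0^2.$$

**Lemma 6.** *If $c_0$ is small enough in terms of $(\gamma,\xi,\eta,n)$, every run of consecutive calm iterations has length $\lesssim\ln(3+\sigma^2\bar\Delta)$.*

*Proof:* The definition of $q_j$ and (6) give, for every $j$,
$$\|x_j-y_j\|+\|\hat x_j-x_j\|+\varepsilon_j\lesssim\sqrt{\beta_jq_j},\qquad\max\{J_j(x_{j-1}),J_j(x_j)\}\le q_j/\eta.\tag{B8}$$

*Step 1: if $j$ and $j+1$ are calm and $j$ contains a rejection, then $\beta_{j+1}\le\xi\beta_j$.*

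Suppose not. Ratios of step sizes are integer powers of $\xi$, so $\beta_j\le\beta_{j+1}\le4\beta_j$. Then $\theta_{j+1}\le\theta_j+1$, and
$$\Theta:=\frac{\theta_j-1}{\theta_{j+1}}\ge\xi^{-1/2}-1.$$
Let $t=\theta_j/\theta'$ and $\alpha=(t-1)/\Theta$. By (B3), $\alpha\in[0,1]$, so $v=x_j+\alpha d_{j+1}$ lies in $\operatorname{dom}f$. From $\hat x'=x_{j-1}+t(\hat x_j-x_{j-1})$ and $\hat x_{j+1}=x_j+\Theta d_j$, we obtain
$$\hat x'-v=t(\hat x_j-x_j)+\alpha(\hat x_{j+1}-x_{j+1}).$$
With $q=q_j+q_{j+1}$, (B8) gives $\|\hat x'-v\|\lesssim\sqrt{\beta_jq}$.

By convexity and (B8), $J_{j+1}(v)\le q/\eta$. The two summands in (7) therefore give
$$D(v,y_{j+1})\le q/\eta,\qquad s_{j+1}\in\partial_{q/\eta}r(v).$$
For small $c_0$ we have $\sigma^2q/\eta\le1/9$. Lemma 2(b) yields $\sqrt{\beta_j}\Lambda(v)\le2g_{j+1}\le2c_0$. Lemma 2(d) yields
$$\|\nabla\mathcal L(v)+s_{j+1}\|\le\frac{\Lambda(v)}\sigma+\frac{\|y_{j+1}-x_{j+1}\|}{\beta_{j+1}}.$$
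For the rejected trial, the quantities in Lemma 3 thus satisfy
$$\sigma\Lambda(v)\rho\lesssim\sigma\Lambda(v)\sqrt{\beta_jq}+\beta_j\Lambda(v)^2\lesssim c_0^2,\qquad\beta'\Lambda(v)^2\le16c_0^2.$$
For small $c_0$ that trial would have been accepted. This proves Step 1.

*Step 2: the length of a run.*

If $j$ and $j+1$ are calm, (B8) bounds both $\sigma^2D(x_j,y_j)$ and $\sigma^2D(x_j,y_{j+1})$ by $c_0^2/\eta$. By (3), for small $c_0$,
$$\Big|\ln\frac{\Lambda(y_{j+1})}{\Lambda(y_j)}\Big|\le\frac{\ln(1/\xi)}{4(n+1)}.$$
Before the first rejection in a run, $\ln g_j$ therefore increases by at least $\frac14\ln(1/\xi)$ over every $n+1$ iterations.

A decrease of the step size requires a rejection. So from the first rejection on, Step 1 applies repeatedly until the run ends, and $\ln g_j$ decreases by at least $\frac14\ln(1/\xi)$ per iteration.

Throughout the run, Lemma 5 gives $c_1/(1+\sigma\sqrt{\bar\Delta})\le g_j\le c_0$. Both parts of the run therefore have length $\lesssim\ln(3+\sigma^2\bar\Delta)$. ∎

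### B-IV. Counting Iterations and Trials

Either $\beta_1=\bar\beta$ or Lemma 5 applies with $j=1$ and $y_1=x_0$. This proves (12). Combining it with Lemma 2(e),
$$\ln\frac1{\lambda^2\beta_1}\lesssim B.\tag{B9}$$

Lemma 2(a) gives $g_j\le2\lambda\sqrt{\beta_j}\,[1+\sigma^2D(x^\star,y_j)]$. Also, $\ln(T_m/T_1)\le\lambda T_m+\ln(1/(\lambda T_1))$. Hence Lemma 4, (B2), (B6), and (B9) give, for every $m\ge0$,
$$\sum_{j\le m}\Big(\frac1{\theta_j}+g_j+\sigma^2q_j\Big)\lesssim\lambda T_m+B.\tag{B10}$$

Fix $k$. The indices $j\le k$ with $\sigma V_j>1$ form an initial segment $\{1,\dots,m\}$, possibly empty. If $m\ge1$, then $T_m<\sigma R$ and $\sigma\sqrt{\bar\Delta}>1$. So in all cases
$$\lambda T_m\le\sigma^2\lambda R\sqrt{\bar\Delta}\le B.\tag{B11}$$

By Lemma 5, every $j$ with $m<j\le k$ has $\theta_j<\bar\theta$ or $g_j\ge c_1/2$. Thus (B10) gives
$$k-m\lesssim\lambda T_k+B.$$

It remains to bound $m$.

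- If $\eta=0$, Lemma 5 shows that each $j\le m$ has $\theta_j<\bar\theta$ or $g_j\ge c_1/(1+\sigma\sqrt{\bar\Delta})$. By (B10) and (B11), $m\lesssim B(1+\sigma\sqrt{\bar\Delta})$.
- If $\eta>0$, (B10) and (B11) show that $\lesssim B$ of the first $m$ iterations are not calm. The calm ones therefore form $\lesssim B$ runs, and Lemma 6 gives $m\lesssim B\ln(3+\sigma^2\bar\Delta)$.

In both cases $k\lesssim\lambda T_k+k_0$. This is the second inequality of (10), and (11) follows.

Finally, each iteration makes at most one increase attempt. The first $k$ iterations therefore contain at most $k+\log_{1/\xi}(\bar\beta/\beta_k)$ rejections. It suffices to show that $\ln(1/(\lambda^2\beta_k))\lesssim B$.

If $\theta_k<\bar\theta$, this follows from $\beta_k\ge\beta_1/\bar\theta^2$ and (B9). Otherwise, use $D(x_{k-1},y_k)\le q_k\le\bar\Delta$ and $\Delta_{k-1}\le\bar\Delta$ in Lemma 2(a) and (e):
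$$\Lambda(y_k)\le(1+\sigma^2\bar\Delta)\,2^{2+9\sigma^2\bar\Delta}\lambda.$$
Lemma 5 then gives the required bound. This completes the proof of Theorem 1. ∎

## Appendix C: Convergence of Iterates

We follow [10]–[12]. The iterates are bounded, and $\Delta_k\to0$ by Theorem 1. Since $f$ is closed, every cluster point is a minimizer.

Let $v$ and $v'$ be cluster points. Inequality (B4) holds with either of them in place of $x^\star$, and its error terms are summable. Both energies therefore converge. Subtracting them shows that $\langle z_k,v-v'\rangle$ converges.

By (B1), $T_{k+1}/T_k\le1+2/\theta_k$. Since $T_k\to\infty$, it follows that $\sum_k1/\theta_k=\infty$. By (B5), $x_k$ is then a convex combination of $z_1,\dots,z_k$ in which the weight of each fixed term tends to zero. Hence $\langle x_k,v-v'\rangle$ converges. Its limit equals both $\langle v,v-v'\rangle$ and $\langle v',v-v'\rangle$, so $v=v'$. ∎

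## Appendix D: Proof of the Lower Bound

We use the resisting oracle of Nemirovski and Yudin [16], with a local smoothing of the maximum in the spirit of [17]. The additional ingredient is a truncated logarithmic barrier. It determines the function near the minimizer but is invisible at the query points.

*Construction.* For orthonormal $v_1,\dots,v_N$ to be chosen, set $a=4\ln N$, $\delta=G/(2N)$, and
$$u_j(x)=1-\sqrt N\langle v_j,x\rangle,\qquad U=\max_ju_j,\qquad\tau=\frac1a\ln\Big(\frac1N\sum_je^{au_j}\Big).$$
Then $\tau$ is convex, $U-1/4\le\tau\le U$, $\|\nabla\tau\|^2\le N$, and $\|\nabla^2\tau\|\le aN$.

Define a convex function $\varphi$ by $\varphi(t)=0$ for $t\le0$ and
$$\varphi'(t)=\begin{cases}\min\{G,\ (1/4-t)^{-1}-4\},&0<t<1/4,\\ G,&t\ge1/4.\end{cases}$$
Put $h_0=\varphi\circ\tau$ and $h_j=G(4u_j-2)-j\delta$ for $1\le j\le N$. With $\pi$ ranging over probability vectors in $\mathbb R^{N+1}$, let
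$$\mathcal L(x)=\max_\pi\Big\{\sum_{j=0}^N\pi_jh_j(x)+\frac\delta2\big(1-\|\pi\|^2\big)\Big\}.$$
This function is convex, and $\max_jh_j\le\mathcal L\le\max_jh_j+\delta/2$. The maximizer $\pi$ is the projection of $(h_j/\delta)_j$ onto the simplex, and $\nabla\mathcal L=\sum_j\pi_j\nabla h_j$. In particular,
$$h_j\le\max_lh_l-\delta\quad\Longrightarrow\quad\pi_j=0.\tag{D1}$$

Where $\tau\le1/4$, we have $U\le1/2$ and so $h_j\le-\delta$ for $j\ge1$. There, $\mathcal L$ and $h_0$ have the same value and gradient. Since $\mathcal L\ge h_0\ge0$, the unit vector $x^\star=N^{-1/2}\sum_jv_j$ is a minimizer, with value zero. Also $\mathcal L(0)\le2G$.

*Verification of Assumption 1.* Let $\chi=4+\varphi'\circ\tau$. The pointwise Lipschitz constant of $\varphi'$ is at most $(4+\varphi')^2$. That of $\nabla h_0$ is therefore at most
$$N(1+a)\chi^2\le5N^2\chi^2/G.$$
This bounds $H$ where $\tau<1/4$.

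The Jacobian of $(h_0,\dots,h_N)$ has squared norm at most $17G^2N$. Where $\tau\ge1/4$, smoothing thus adds at most $17G^2N/\delta=34GN^2$ to $H$, and there $\chi=4+G$. Hence $H\le\Lambda^2$ everywhere, with
$$\Lambda=\sqrt{39/G}\,N\chi,\qquad\lambda=4\sqrt{39/G}\,N\le25N/\sqrt G.$$

For the second inequality in (3), apply case 3 of Proposition 1 to $\varphi$, with $\lambda_0=4$ and $\kappa=1$. Writing $D_\varphi$ for its Bregman divergence at $(\tau(x),\tau(y))$, we get
$$|\chi(y)-\chi(x)|\le\chi(x)\big[3\sqrt{D_\varphi}+9D_\varphi\big].$$
There are three cases.

- If $\tau(y)\le1/4$, then $D(x,y)\ge D_\varphi$. Indeed, $\mathcal L\ge h_0$ with first-order contact at $y$, $\tau$ is convex, and $\varphi'\ge0$.
- If $\tau(x)\ge1/4$ and $\tau(y)\ge1/4$, then $\chi(x)=\chi(y)$.
- If $\tau(x)<1/4<\tau(y)$, choose $y_0\in[x,y]$ with $\tau(y_0)=1/4$. Then $\chi(y_0)=\chi(y)$, and $D(x,y_0)\le D(x,y)$ by convexity. The first case applies to $(x,y_0)$.

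Thus (3) holds with $\sigma=3$.

*The oracle.* When the $m$th query $x^{(m)}$ arrives, with $m\le N$, choose a unit vector $v_m$ orthogonal to $x^{(1)},\dots,x^{(m)}$ and $v_1,\dots,v_{m-1}$. Dimension $2N$ permits this.

At $x^{(m)}$ we then have $u_j=1$ for all $j\ge m$. Hence $h_j\le h_m-\delta$ for $j>m$. Moreover, $U\ge1$ and $U$ is attained at an index at most $m$, so
$$\max_{1\le j\le m}h_j-\delta\ge G(4U-2)-(N+1)\delta\ge G(4U-3)\ge GU\ge h_0.$$
By (D1), $\pi$ is supported on $\{1,\dots,m\}$. The value and gradient at $x^{(m)}$ therefore depend only on $v_1,\dots,v_m$, and the oracle's answers are consistent with the final function. The last display also gives $\mathcal L(x^{(m)})\ge G$. ∎
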